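# Combinatorial semi-bandits in communicating MDPs: The power and the limits of recurrent dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which combinatorial semi-bandits can be written as a *small* average-reward, communicating Markov Decision Process (MDP) with known dynamics. We first show that recurrence adds expressive power. There are ergodic MDPs with $S$ states and $A$ actions whose optimal gain, as a function of the rewards, requires $A^{\Omega(S)}$ state-action pairs in any episodic MDP. Our main result is a lower bound that nevertheless holds for arbitrary stochastic and recurrent dynamics, whatever their diameter or mixing time. Representing $n\times n$ bipartite matchings within a factor $\rho$ requires $\exp(\Omega(n/(\rho\log 2\rho)^2))/(2n)$ pairs, and the exponent is optimal up to the logarithm. In particular, MDPs of polynomial size lose a factor $\widetilde\Theta(\sqrt n)$. For $r$-partite matchings they lose $\widetilde\Theta(n^{1-1/r})$. The proof merges many bias functions into one potential by optimal transport, and runs a heavy-hitters summary backward along a trajectory.

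**Keywords:** Average-reward Markov decision process, known dynamics, combinatorial semi-bandits, matchings, lower bounds

## 1. Introduction

In some reinforcement learning tasks, the learner knows how her actions move the system and only has to discover the rewards. Saber et al. (2023) study this situation in average-reward, communicating MDPs. They treat each policy as a bandit arm, whose mean is a known linear function of the unknown mean rewards. They motivate the model by noting that it includes combinatorial semi-bandits, in which the learner repeatedly pulls a feasible set of arms.

This inclusion always holds if one takes a single state and one action per feasible set. However, their regret bound grows with the number of state-action pairs, and so does the cost of planning. The inclusion is therefore useful only when the MDP is small. Small MDPs are easy to find for subsets of a given cardinality and for paths in an acyclic graph. For matchings, the obvious construction remembers which vertices have been used, and has exponential size.

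The average-reward setting offers ways around this. The constraints need only hold in the long run, Nature may randomize, and a rare transition may punish a policy for an arbitrarily long time. We are led to ask: *How large must a communicating MDP be in order to contain a given semi-bandit, even approximately?*

**Contributions** We show that ergodic MDPs can be exponentially more succinct than episodic ones (Theorem 4), so lower bounds for acyclic models do not transfer to them in general. We then give a method that handles recurrent dynamics directly. For each fixed $r$, it shows that an MDP with $N$ pairs loses a factor of order $(n/\log N)^{1-1/r}$ on $r$-partite matchings, up to one logarithmic factor (Theorem 8). No assumption is made on diameter, laziness or recurrent classes. A color-coding construction shows that this order is attained (Proposition 9). The lower bounds also apply to monotone circuits of any depth (Corollary 11).

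**Related work** Matchings are a standard example of semi-bandits (Combes et al., 2015), for which efficient learning is studied by Cuvelier et al. (2021). The asymptotically optimal regret in communicating MDPs is characterized by Boone and Maillard (2025) and Boone (2025). These papers take the model as given, whereas we ask what it can express.

The closest results concern acyclic computation. Jerrum and Snir (1982) prove exponential lower bounds for computing the optimal assignment exactly by tropical circuits. Jukna and Seiwert (2020) prove approximation lower bounds for such circuits, including for matchings in hypergraphs. Fiorini and Pashkovich (2015) show that exact uncapacitated flow formulations of bipartite matchings, which correspond to deterministic episodic MDPs, have size $\Omega(2^n/\sqrt n)$. Hertrich and Stargalla (2026) obtain an exponential bound for exact computation by circuits that may also multiply by positive constants, an operation that corresponds to random transitions. Hertrich and Loho (2024) bound the size of monotone networks through linear programming formulations. That route is closed here, since the bipartite matching polytope has only $O(n^2)$ facets. Our lower bound allows randomness, recurrence and polynomially large approximation factors at once.

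**Notations** We write $\mathbf 1_F$ for the indicator vector of a set $F$, and $\mathbf 1_e$ when $F=\{e\}$. Inequalities and positive parts $(\cdot)_+$ of vectors are coordinatewise. Logarithms are natural, and $\widetilde\Theta$ hides powers of $\log n$.

## 2. Problem formulation

**Decision sets** Let $\mathcal E$ be a set of $d$ arms and $\mathcal X\subset\mathbb R_+^{\mathcal E}$ a finite set of decisions. When the arms have means $\theta\geq0$, the best decision has value
$$w(\theta)=\max_{x\in\mathcal X}\langle x,\theta\rangle .$$

Our main example is that of *$r$-matchings*, with $n,r\geq2$. The vertex set $V$ is the disjoint union of $V_1,\dots,V_r$, each of size $n$. An arm consists of one vertex from each part, so $d=n^r$. A decision is the indicator of a set of pairwise disjoint arms. Such a set is a *perfect matching* if it has $n$ arms. Bipartite matchings are the case $r=2$.

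**MDPs** We consider finite communicating MDPs with states $\mathcal S$, state-action pairs $\mathcal C$ and transition function $\mathbf p$. We write $\mathbf p(c)h=\sum_{s'}\mathbf p(s'|c)h(s')$.

We use the following classical facts (Puterman, 1994, Chapters 8–9). For every mean reward function $\mathbf m$, the optimal gain $\mathbf g^\star$ over all history-dependent policies is independent of the initial state, and a deterministic stationary policy attains it. Moreover, there is a bias function $h:\mathcal S\to\mathbb R$ such that
$$\mathbf m(c)+\mathbf p(c)h\leq \mathbf g^\star+h(s)\qquad\text{for all }c=(s,a)\in\mathcal C. \tag{1}$$

**Definition 1 (Embedding)** *An embedding is a communicating MDP together with features $\varphi:\mathcal C\to\mathbb R_+^{\mathcal E}$. Its size is $|\mathcal C|$, and $\mathbf g^\star(\theta)$ denotes its optimal gain for the mean rewards $\mathbf m(c)=\langle\varphi(c),\theta\rangle$. It is* sound *if $\mathbf g^\star(\theta)\leq w(\theta)$ for all $\theta\geq 0$. It has* distortion *at most $\rho$ if*
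$$w(\theta)/\rho\leq\mathbf g^\star(\theta)\leq w(\theta)\qquad\text{for all }\theta\geq0 .$$

Here $\varphi_e(c)$ is the weight with which pair $c$ pulls arm $e$. Dividing $\varphi$ by $\max_c\|\varphi(c)\|_1$ turns each pair into a lottery over arms, so the scale of $\varphi$ only fixes how many steps count as one round. Soundness says that no policy collects more than the semi-bandit allows.

An embedding is *episodic* if its states are partitioned into stages $1,\dots,H$, the first stage is a single state, and every transition leads to the next stage, with stage $1$ following stage $H$. In all our constructions, unreachable states are deleted.

**Remark 2 (Examples)** *Subsets of cardinality at most $j$ have an episodic embedding of distortion $1$ and size $O(dj)$: scan the arms and count those pulled. Bipartite matchings have one of size at most $n2^n$: scan $V_1$ and remember the vertices of $V_2$ already used.*

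**Elementary form** An embedding is *elementary* if every pair has at most two possible next states and at most one nonzero feature.

**Lemma 3 (Elementary form)** *Every embedding of size $N$ can be replaced by an elementary one with the same function $\mathbf g^\star$ and at most $4dN^2$ states. If the first is episodic, so is the second.*

The proof is in Appendix A.

## 3. The power of recurrence

One might hope to remove recurrence by preprocessing the known dynamics, and then appeal to acyclic lower bounds. For deterministic dynamics this is possible at polynomial cost, since an episode can select a state and a length and then trace a closed walk. For stochastic dynamics it is not.

To state this, we view an ergodic MDP $\mathbf M$ as a decision set. Its arms are its pairs, and its decisions are the stationary state-action distributions of its deterministic policies. Then $w(\theta)$ is the optimal gain of $\mathbf M$ for the mean rewards $\theta$, so $\mathbf M$ is an embedding of itself of size $SA$.

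**Theorem 4 (Recurrence cannot be removed)** *For all $S\geq3$ and $A\geq2$, there is an MDP with $S$ states, $A$ actions per state and all transition probabilities in $(1/(2S),2/S)$, whose episodic embeddings of distortion $1$ all have size at least*
$$\frac{A^{(S-2)/8}}{2\sqrt{SA}} .$$

The proof, in Appendix B, uses a descent on support sizes in the style of Jerrum and Snir (1982) and a path exchange in the style of Fiorini and Pashkovich (2015). It finds a state from which a constant fraction of the decision remains to be played. In a recurrent class there is no such state, since the whole decision lies ahead at all times. We therefore need a different method.

## 4. Potentials with few blocked vertices

Throughout this section we fix a sound, elementary embedding of $r$-matchings with $S$ states. We also fix integers $1\leq u<k\leq rn$ and $m\geq1$ such that
$$S\,|\mathcal U|\leq\exp(m),\qquad\text{where }\mathcal U=\{U\subset V:|U|\leq u\}. \tag{2}$$
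The three lemmas below are proved in Appendix C.

**Merging bias functions** The *load* of a pair $c$ on a vertex $v$ is $\varphi_v(c)=\sum_{e\ni v}\varphi_e(c)$. A matching contains at most one arm through $v$. By soundness and (1), there is thus a function $h_v$ with
$$\varphi_v(c)+\mathbf p(c)h_v\leq1+h_v(s)\qquad\text{for all }c=(s,a). \tag{3}$$

We have no control on the size of these functions. Instead, we sum them over each set of $k$ vertices, add a constant to each sum, and take the minimum. Optimal transport supplies constants for which many sets attain the minimum at every state. The same duality produces power diagrams with prescribed cell masses (Aurenhammer et al., 1998).

**Lemma 5 (Common potential)** *There are a function $\Psi:\mathcal S\times\mathcal U\to\mathbb R$ and sets $B(s,U)\subset V$ such that, for all $s\in\mathcal S$ and $U\in\mathcal U$:*

*(i) $\Psi(s,U')\leq\Psi(s,U)$ for all $U'\subset U$;*

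*(ii) $\Psi(s,U\cup\{v\})=\Psi(s,U)$ if $|U|<u$ and $v\notin B(s,U)$;*

*(iii) $\sum_{v\in U}\varphi_v(c)+\mathbf p(c)\Psi(\cdot,U)\leq k+\Psi(s,U)$ for all $c=(s,a)$;*

*(iv) $|B(s,U)|\leq rnm/(k-u)$.*

To interpret this, consider an observer who holds up to $u$ vertices and collects their loads. She may release a vertex at any time, and may acquire any vertex outside the small *blocked set* $B(s,U)$. The lemma says that she earns at most $k$ per step in the long run.

**Collecting a share of the reward** Suppose that few arms of a matching $\sigma$ are entirely blocked. We show that the observer can then collect a fixed share of what any policy earns on $\sigma$, up to an additive term.

The difficulty is that different arms may be served on very different time scales. We deal with all scales at once by summarizing the expected future loads with the heavy-hitters rule of Misra and Gries (1982), in the mergeable form of Agarwal et al. (2013).

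**Lemma 6 (Gain of a scattered matching)** *Let $M=m+u\leq n$. If a perfect matching $\sigma$ has at most $m$ arms contained in each set $B(s,U)$, then*
$$\mathbf g^\star(\mathbf 1_\sigma)\leq M\,(1+2k/u).$$

The blocked sets do not depend on $\sigma$, so a random matching meets this condition.

**Lemma 7 (Scattered matchings exist)** *If $k-u\geq3m(n/m)^{1/r}$, some perfect matching has fewer than $m$ arms contained in each set $B(s,U)$.*

## 5. Distortion of matchings

Tuning $u$, $k$ and $m$ gives our main result. All statements of this section are proved in Appendix D.

**Theorem 8 (Lower bound for communicating MDPs)** *Consider a sound embedding of $r$-matchings of size $N$, and assume that $\ell:=\log(4n^rN^2)\leq n$. Then there is a perfect matching $\sigma$ such that*
$$\frac{\mathbf g^\star(\mathbf 1_\sigma)}{w(\mathbf 1_\sigma)}\leq1152\left(\frac{\ell}{n}\right)^{1-1/r}\log\frac{3rn}{\ell}.$$

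The exponent $1-1/r$ cannot be improved, as color-coding (Alon et al., 1995) shows.

**Proposition 9 (Upper bound)** *For every integer $1\leq\lambda\leq n$, $r$-matchings have an episodic embedding of size at most $(4n)^{4r}2^{r\lambda}$ and distortion at most $2r\,4^{r-1}(n/\lambda)^{1-1/r}$.*

**Corollary 10 (Bipartite matchings)** *There are absolute constants $c,C>0$ such that, for all $n\geq2$ and $\rho\geq1$, the least size $N(n,\rho)$ of an embedding of bipartite matchings with distortion at most $\rho$ satisfies*
$$\frac1{2n}\exp\left(\frac{c\,n}{(\rho\log2\rho)^2}\right)\leq N(n,\rho)\leq n^C\exp\left(\frac{C\,n}{\rho^2}\right).$$
*In particular, $N(n,\rho)=2^{\Theta(n)}$ for every fixed $\rho$.*

**Consequences for learning** Fix $r$ and take sound embeddings of size $2^{o(n)}$. On the instance $\theta=\mathbf 1_\sigma$, every learner acting in the MDP earns $o(n)$ per round in the long run, whereas the semi-bandit offers $n$. This holds even if she is told the rewards.

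By contrast, bipartite matchings are represented exactly by one state, $n^2+1$ actions and $2n$ long-run constraints on the loads. Such constraints therefore cannot be built into the dynamics at subexponential cost, even up to a constant factor.

**Consequences for circuits** A *monotone circuit* has inputs $\theta_e$, and gates that take a sum of two values, a maximum of two values, or a positive multiple of one value. This model covers maxout networks with nonnegative weights and no biases.

**Corollary 11 (Circuits of any depth)** *A function computed by a monotone circuit with $L$ nodes is the function $\mathbf g^\star$ of an episodic embedding of size at most $2(L+1)^2$. The lower bounds of Theorems 4 and 8 and Corollary 10 hence apply to such circuits, with $2(L+1)^2$ as the size.*

## 6. Conclusion

Recurrent dynamics can be exponentially more expressive than episodic ones. For matchings, however, they improve the best distortion at a given size by at most a logarithmic factor, and any constant distortion needs exponentially many pairs.

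Three questions remain open. We do not know whether the logarithmic factor in Theorem 8 is necessary. Theorem 4 concerns exact representation, and we do not know whether recurrence also gives a superpolynomial saving at distortion $2$. Finally, our proofs use the nonnegativity of the features, and do not cover rewards in which arms are subtracted.

## Appendix A. Elementary embeddings

**Proof of Lemma 3:**

List the arms as $e_1,\dots,e_d$ and the states as $s^1,\dots,s^S$. Replace each step by a block of $L=d+S$ steps. The action is chosen at the first step of the block, and the resulting pair $c$ is stored in the state.

- Step $j\leq d$ has feature $L\varphi_{e_j}(c)\mathbf 1_{e_j}$ and a deterministic transition.
- Step $d+i$ has feature zero. If no next state has been selected yet, it selects $s^i$ with probability $\mathbf p(s^i|c)/\sum_{i'\geq i}\mathbf p(s^{i'}|c)$. The selected state is stored in place of $c$ until the block ends.

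The new MDP is elementary and communicating. A block has the transition law and the average feature of the step it replaces, so $\mathbf g^\star$ is unchanged. Episodic MDPs remain episodic because all blocks have equal length. The number of states is at most $(N+S)L\leq2N(d+N)\leq4dN^2$. □

## Appendix B. Recurrent versus episodic dynamics

**Proof of Theorem 4:**

**Part 1: The MDP.** For a pair $c=(s,a)$, let $b(c)=\mathbf 1_s-\mathbf p(\cdot|c)$. This vector lies in the zero-sum hyperplane of $\mathbb R^S$, which has dimension $S-1$. The permitted transition probabilities make it range over a nonempty open subset of this hyperplane. Choose the vectors one at a time, each outside the spans of all sets of at most $S-2$ earlier ones. Then any $S-1$ of them are linearly independent.

For a deterministic policy $\pi$, identified with its set of $S$ pairs, let $\mu_\pi$ be its stationary distribution. Its support is exactly $\pi$. Let $P$ be the convex hull of the $\mu_\pi$. Every $x\in P$ satisfies $\|x\|_1=1$ and $\sum_cx_cb(c)=0$, and $\mu_\pi$ is the only point of $P$ supported in $\pi$.

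**Part 2: One state per policy.** Take an elementary episodic embedding of distortion $1$, with $H$ stages. Any way of playing an episode yields an expected feature sum, which we write as $Hq$. By soundness, $\langle q,\theta\rangle\leq w(\theta)$ for all $\theta\geq0$. The separation theorem then gives $q\leq x$ for some $x\in P$. Hence
$$\|q\|_1\leq1,\qquad\text{and}\qquad \|q\|_1=1\ \Longrightarrow\ q\in P. \tag{4}$$

For each $\pi$, let $\pi'$ be an optimal deterministic policy of the embedding for $\theta=\mathbf 1_\pi$. Since $w(\mathbf 1_\pi)=1$, its vector $q$ has $\langle q,\mathbf 1_\pi\rangle=1$. By (4), it equals $\mu_\pi$.

For a state $y$ that $\pi'$ reaches with positive probability, let $Hv_\pi(y)$ be the expected feature sum under $\pi'$ from $y$ to the end of the episode. The support of $v_\pi(y)$ is contained in $\pi$. It has size $S$ at the initial state and size at most $1$ at the last stage.

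Let $j=\lfloor(S-1)/2\rfloor\geq1$. Among the reached states with support larger than $j$, take one in the latest possible stage. It has at most two successors, both with support of size at most $j$, and its own feature contributes at most one coordinate. So one successor, which we call $y_\pi$, has support of size between $j/2$ and $j$.

**Part 3: Counting.** Suppose that $y_\pi=y_{\tilde\pi}=y$. Play $\pi'$, and switch to $\tilde\pi'$ for the rest of the episode upon reaching $y$. This yields
$$q=\mu_\pi+\xi\,\big(v_{\tilde\pi}(y)-v_\pi(y)\big),$$
where $\xi>0$ is the probability of reaching $y$.

By (4), $\|v_{\tilde\pi}(y)\|_1\leq\|v_\pi(y)\|_1$, and by symmetry the two norms are equal. Thus $\|q\|_1=1$ and $q\in P$. The vector $v_{\tilde\pi}(y)-v_\pi(y)$ is then a linear relation among at most $2j\leq S-1$ of the $b(c)$, so it is zero.

All policies with the same $y_\pi$ therefore contain a common set of at least $j/2$ pairs, and there are at most $A^{S-j/2}$ of them. The embedding has at least $A^{j/2}\geq A^{(S-2)/4}$ states. Lemma 3, with $d=SA$, concludes the proof. □

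## Appendix C. Potentials and blocked sets

**Proof of Lemma 5:**

For a set $K\subset V$ of size $k$, let $h_K=\sum_{v\in K}h_v$. Let $\mathcal K_U$ be the family of $k$-sets containing $U$, and put
$$Z=S\sum_{j=0}^u\binom kj .$$
By (2), $Z\leq\exp(m)$.

Consider variables $J(s,U,K)\geq0$, indexed by $s\in\mathcal S$, $U\in\mathcal U$ and $K\in\mathcal K_U$. Minimize $\sum J(s,U,K)\,h_K(s)$ subject to
$$\sum_{s,U}J(s,U,K)=1\ \text{ for all }K,\qquad\sum_KJ(s,U,K)=\frac{|\mathcal K_U|}{Z}\ \text{ for all }(s,U).$$
The constant $J=1/Z$ is feasible, and the feasible set is compact. Let $J^\star$ be optimal.

By linear programming duality, there are numbers $\Psi(s,U)$ and $y(K)$ such that
$$\Psi(s,U)\leq h_K(s)+y(K)\qquad\text{whenever }K\in\mathcal K_U,$$
with equality if $J^\star(s,U,K)>0$. Call $K\in\mathcal K_U$ *tight* for $(s,U)$ when equality holds. Since $J^\star\leq1$, at least a fraction $1/Z$ of $\mathcal K_U$ is tight. In particular,
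$$\Psi(s,U)=\min_{K\in\mathcal K_U}\big(h_K(s)+y(K)\big). \tag{5}$$
Define $B(s,U)$ as the set of vertices that belong to no tight set for $(s,U)$.

Property (i) follows from (5).

For (ii), some tight set $K$ contains $U\cup\{v\}$. Hence $\Psi(s,U\cup\{v\})\leq h_K(s)+y(K)=\Psi(s,U)$, and (i) gives equality.

For (iii), take a tight set $K$. Loads are nonnegative, so (5) and (3) give
$$\sum_{v\in U}\varphi_v(c)+\mathbf p(c)\Psi(\cdot,U)\leq\sum_{v\in K}\varphi_v(c)+\mathbf p(c)h_K+y(K)\leq k+h_K(s)+y(K)=k+\Psi(s,U).$$

For (iv), note that $B=B(s,U)$ is disjoint from $U$. A uniform element of $\mathcal K_U$ has at least $k-u$ further vertices, drawn without replacement from $V\setminus U$. It avoids $B$ with probability at most $(1-|B|/(rn))^{k-u}$. Every tight set avoids $B$, so
$$\exp(-m)\leq1/Z\leq\exp\big(-(k-u)|B|/(rn)\big).$$
Taking logarithms proves (iv). □

**Proof of Lemma 6:**

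Let $\pi$ be an optimal deterministic policy for $\theta=\mathbf 1_\sigma$, and let $(s_t)$ be its trajectory from a fixed state $s_1$. Write $\mathbb E_t$ for the expectation given $s_1,\dots,s_t$. Set
$$f(s)=\big(\varphi_e(s,\pi(s))\big)_{e\in\sigma}\in\mathbb R_+^\sigma .$$
Fix a horizon $T$. Below, $O(1)$ denotes quantities bounded independently of $T$.

**Part 1: The backward summary.** Let $W_{T+1}=0$. For $t=T,\dots,1$ and each state $s$, define
$$Y_t(s)=f(s)+\sum_{s'}\mathbf p(s'|s,\pi(s))\,W_{t+1}(s'),\qquad W_t(s)=\big(Y_t(s)-\kappa_t(s)\mathbf 1_\sigma\big)_+,$$
where $\kappa_t(s)\geq0$ is the $M$-th largest coordinate of $Y_t(s)$.

Each $W_t(s)$ has at most $M-1$ nonzero coordinates. As the embedding is elementary, each $Y_t(s)$ has at most $2M-1$. Hence
$$\|Y_t(s)\|_1-\|W_t(s)\|_1\leq2M\kappa_t(s).$$
All these vectors are nonnegative, so $\|Y_t(s_t)\|_1=\|f(s_t)\|_1+\mathbb E_t\|W_{t+1}(s_{t+1})\|_1$. Taking expectations and summing over $t$ gives
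$$\mathbb E\sum_{t=1}^T\|f(s_t)\|_1\leq\|W_1(s_1)\|_1+2M\,\mathbb E\sum_{t=1}^T\kappa_t(s_t).$$

Since $W_t\leq Y_t$, induction gives $W_{1,e}(s_1)\leq\mathbb E\sum_tf_e(s_t)$ for each $e\in\sigma$. This is at most $T+O(1)$, by (3) applied to any vertex of $e$. Therefore
$$\mathbb E\sum_{t=1}^T\|f(s_t)\|_1\leq MT+2M\,\mathbb E\sum_{t=1}^T\kappa_t(s_t)+O(1). \tag{6}$$

**Part 2: The observer.** Call an arm $e\in\sigma$ *active* at time $t\leq T$ if $Y_{t,e}(s_t)\geq\kappa_t(s_t)$. At least $M$ arms are active. Active arms satisfy $W_{t,e}(s_t)=Y_{t,e}(s_t)-\kappa_t(s_t)$, and inactive arms satisfy $W_{t,e}(s_t)=0$.

We construct a set $U_t$ of $u$ vertices lying in $u$ distinct active arms, starting from $U_0=\emptyset$. At time $t$, first delete from $U_{t-1}$ the vertices whose arm in $\sigma$ is inactive. While the current set $U$ has fewer than $u$ elements, at least $M-(u-1)>m$ active arms are disjoint from $U$. One of them is not contained in $B(s_t,U)$. Add to $U$ a vertex of this arm outside $B(s_t,U)$, breaking ties by a fixed rule.

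Let $U_t$ be the resulting set and $F_t\subset\sigma$ the set of its $u$ arms. Both are functions of $s_1,\dots,s_t$. By Lemma 5(i) and (ii),
$$\Psi(s_t,U_t)\leq\Psi(s_t,U_{t-1}).$$
Combining this with Lemma 5(iii) gives
$$\sum_{e\in F_t}f_e(s_t)\leq k+\Psi(s_t,U_{t-1})-\mathbb E_t\Psi(s_{t+1},U_t).$$
The function $\Psi$ has a finite domain and does not depend on $T$. Summing over $t$ therefore yields
$$\mathbb E\sum_{t=1}^T\sum_{e\in F_t}f_e(s_t)\leq kT+O(1). \tag{7}$$

**Part 3: Her share.** Let $D_t=\sum_{e\in F_t}W_{t,e}(s_t)$ for $t\leq T$, and $D_{T+1}=0$. An arm is released at time $t+1$ only if its coordinate in $W_{t+1}(s_{t+1})$ is zero. Thus
$$\sum_{e\in F_t}W_{t+1,e}(s_{t+1})\leq D_{t+1}.$$
All $u$ arms of $F_t$ are active at time $t$, so
$$D_t=\sum_{e\in F_t}Y_{t,e}(s_t)-u\kappa_t(s_t)\leq\sum_{e\in F_t}f_e(s_t)-u\kappa_t(s_t)+\mathbb E_tD_{t+1}.$$
Summing over $t$, and using $D_1\geq0$ and (7), we get
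$$u\,\mathbb E\sum_{t=1}^T\kappa_t(s_t)\leq kT+O(1).$$

Insert this in (6), divide by $T$ and let $T\to\infty$. The left-hand side tends to $\mathbf g^\star(\mathbf 1_\sigma)$, which is therefore at most $M+2Mk/u$. □

**Proof of Lemma 7:**

Draw $\sigma$ using independent uniform bijections from $V_1$ to $V_2,\dots,V_r$. Fix $B=B(s,U)$ and let $b_i=|B\cap V_i|$. By Lemma 5(iv) and the inequality of arithmetic and geometric means,
$$\prod_{i=1}^r\frac{b_i}n\leq\left(\frac m{k-u}\right)^r\leq3^{-r}\,\frac mn .$$
The probability that $B$ contains at least $m$ arms of $\sigma$ is thus at most
$$\binom{b_1}m\prod_{i=2}^r\left(\frac{b_i}n\right)^m\leq\left(\frac{3n}m\prod_{i=1}^r\frac{b_i}n\right)^m\leq3^{-m}.$$
By (2), there are at most $\exp(m)<3^m$ pairs $(s,U)$. A union bound concludes the proof. □

## Appendix D. Bounds on the distortion

**Proof of Theorem 8:**

If $n/12<\ell\leq n$, the right-hand side exceeds $1$ and soundness suffices. Assume that $\ell\leq n/12$. By Lemma 3, we may take the embedding to be elementary, with $S\leq\exp(\ell)$ states.

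Let $u$ be the largest integer in $[1,rn]$ such that $u\log(3rn/u)\leq\ell$. It exists because $3rn\leq4n^r$, and it satisfies $u\leq\ell$. Set
$$m=\lceil2\ell\rceil,\qquad k=u+\big\lceil3m(n/m)^{1/r}\big\rceil .$$

Since $|\mathcal U|\leq(3rn/u)^u\leq\exp(\ell)$, condition (2) holds. Moreover, $u+1\leq m\leq3\ell\leq n/4$. It follows that
$$k\leq4m(n/m)^{1/r}\leq4\sqrt{mn}\leq rn,\qquad k\leq12\,\ell\,(n/\ell)^{1/r},\qquad M=m+u\leq4\ell\leq n.$$
Lemmas 6 and 7 now give a perfect matching $\sigma$ with
$$\mathbf g^\star(\mathbf 1_\sigma)\leq\frac{3Mk}u\leq144\,\frac\ell u\;n\left(\frac\ell n\right)^{1-1/r}.$$

It remains to bound $x=\ell/u$. As $u+1\leq rn$, the maximality of $u$ gives
$$\ell<(u+1)\log\frac{3rn}{u+1}\leq2u\log\frac{3rn}u.$$
That is, $x<2\log(3rn/\ell)+2\log x$. Since $2\log x\leq3x/4$, we obtain $x\leq8\log(3rn/\ell)$. The result follows from $w(\mathbf 1_\sigma)=n$. □

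**Proof of Proposition 9:**

**Part 1: Construction.** Take a prime $q\in[2n,4n]$ and identify each $V_i$ with a subset of $\mathbb F_q$. Let
$$\beta_0=\tfrac12(\lambda/n)^{1/r},\qquad z=\lfloor\beta_0q/\lambda\rfloor,\qquad\beta=\lambda z/q .$$
Since $\beta_0\geq\lambda/(2n)$, we have $z\geq1$ and hence $\beta_0/2\leq\beta\leq\beta_0$. Fix $\lambda$ disjoint subsets of $\mathbb F_q$ of size $z$, called colors.

An episode has $\lambda+1$ steps. In the first, Nature draws $(a_i,b_i)_{i\leq r}$ uniformly in $\mathbb F_q^{2r}$. A vertex $v\in V_i$ receives the color containing $a_iv+b_i$, if there is one. This happens with probability $\beta$. An arm is *colored* if all its vertices are, and two colored arms *clash* if their vertices in some part have the same color.

In each remaining step, the learner either passes or pulls a colored arm $e$ that clashes with no arm pulled earlier in the episode. In particular, she cannot repeat an arm. Pulling $e$ has feature $\frac{\lambda+1}{r\beta}\mathbf 1_e$, and all other features are zero.

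The state records Nature's draw, the stage and the colors used in each part. The size is at most
$$1+q^{2r}\,2^{r\lambda}\,\lambda\,(n^r+1)\leq(4n)^{4r}2^{r\lambda}.$$

**Part 2: Soundness.** Fix a way of playing an episode, and let $\beta x_e$ be the probability that it pulls $e$. Repeating it gives gain $\langle x,\theta\rangle/r$. A vertex is used at most once per episode, and only if it is colored. Hence $\sum_{e\ni v}x_e\leq1$ for all $v$.

Build a matching greedily, in decreasing order of $\theta_e$. Let $y_v$ be the weight of its arm through $v$, or $0$ if there is none. Every arm meets a greedy arm at least as heavy as itself, so $\theta_e\leq\sum_{v\in e}y_v$. Therefore $\langle x,\theta\rangle\leq\sum_vy_v\leq r\,w(\theta)$.

**Part 3: Distortion.** Let $\sigma$ be a matching of weight $w(\theta)$. Pull those colored arms of $\sigma$ that clash with no other colored arm of $\sigma$. There are at most $\lambda$ of them, as they have distinct colors in $V_1$.

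For two disjoint arms, the $2r$ values $a_iv+b_i$ of their vertices are independent and uniform. Each $e\in\sigma$ is thus pulled with probability at least
$$\beta^r-nr\beta^{2r}/\lambda\geq\beta^r/2,$$
where we used $\beta^r\leq2^{-r}\lambda/n\leq\lambda/(2rn)$. So $\mathbf g^\star(\theta)\geq\beta^{r-1}w(\theta)/(2r)$. The bound $\beta\geq\frac14(\lambda/n)^{1/r}$ concludes the proof. □

**Proof of Corollary 10:**

For the lower bound, let $x=n/\ell$ with $\ell=2\log(2nN)$. If $x\geq1$, Theorem 8 gives $\sqrt x\leq1152\,\rho\log(6x)$. This implies $x=O(\rho^4)$, and substituting back gives $x=O((\rho\log2\rho)^2)$. The last bound also holds if $x<1$. Rearranging it gives the claim.

For the upper bound, use Remark 2 if $\rho<16$. Otherwise use Proposition 9 with $\lambda=\lceil256n/\rho^2\rceil$. □

**Proof of Corollary 11:**

Add an input node with value $0$. Give each node a weight $z>0$ as follows. Inputs have weight $1$. A sum or maximum gate has the sum $z_1+z_2$ of the weights of its arguments. A gate multiplying by $a>0$ has weight $az_1$.

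Consider the following controlled walk, started at the output node.

- From a sum gate, it moves to argument $i$ with probability $z_i/z$.
- From a maximum gate, the learner picks $i$. The walk moves to argument $i$ with probability $z_i/z$, and to the zero input otherwise.
- From a multiplication gate, it moves to the argument.
- Inputs are absorbing.

By induction, from a node of weight $z$ computing $F(\theta)$, the best expected value of the input eventually reached is $F(\theta)/z$.

Add a stage counter with $H=L+1$ stages, so that the walk is at an input by the last stage. At that stage, give the input $\theta_e$ the feature $Hz_{\rm out}\mathbf 1_e$, where $z_{\rm out}$ is the weight of the output node. All other features are zero. The resulting episodic embedding has at most $2H^2$ pairs, and its optimal gain is the output of the circuit. □
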